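# Simultaneous Sparse Recovery and Blind Demodulation: A Short Proof by One Kaczmarz Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a signal combines a few atoms of a dictionary, each modulated by its own unknown waveform from a known subspace. Xie, Wakin, and Tang proved that $\ell_{2,1}$ minimization recovers such a signal, exactly without noise and stably with noise, when the dictionary is Gaussian or random Fourier. We give a short proof of both theorems. The main step replaces the golfing scheme by a single pass of a damped Kaczmarz iteration. One expansion of a square controls this iteration on every sample path, and a scalar martingale inequality shows that its output is a dual certificate. The noisy theorem needs no further probabilistic estimate. The proof also leaves only one logarithmic factor in the sample complexity, and none in the error bound.

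## I. Introduction

### A. Overview

In blind demodulation, one seeks a sparse decomposition of a signal whose atoms have been multiplied by unknown waveforms. The problem arises in array calibration and super-resolution imaging. Xie, Wakin, and Tang [1] lift it to the recovery of a column-sparse matrix, and they show that a convex program succeeds with a nearly optimal number of measurements.

The hardest part of their analysis is the construction of a dual certificate for the Fourier dictionary. It uses the golfing scheme [2], in which the measurements are partitioned into batches and each batch must contract a residual. In this paper we use the measurements one at a time. The residual then never increases, and its decrease pays for the square of each coefficient of the certificate. The estimates we need follow by telescoping.

### B. Setup and Notation

We write $\langle X,Y\rangle=\operatorname{Tr}(Y^HX)$, and we use $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The sum and the maximum of the Euclidean norms of the columns of $X$ are $\|X\|_{2,1}$ and $\|X\|_{2,\infty}$. The matrix $X_U$ agrees with $X$ on the columns in $U$ and vanishes elsewhere, while $\tilde X_U$ consists of those columns alone. Normalizing every nonzero column of $X$ gives $\operatorname{sign}(X)$. The symbol $\preceq$ denotes the semidefinite order.

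### C. Problem Formulation

Let $1\le K<N<M$ and $1\le J<M$. The model of [1] is

$$
y=\sum_{j=1}^M c_jD_jAe_j+\nu,\qquad D_j=\operatorname{diag}(Bh_j).
$$

The dictionary $A\in\mathbb C^{N\times M}$ and the basis $B\in\mathbb C^{N\times K}$ are known, and $B^HB=I_K$. The unknowns are scalars $c_j\ge0$, at most $J$ of which are nonzero, and unit vectors $h_j\in\mathbb C^K$. The noise satisfies $\|\nu\|_2\le\eta$.

Let $a_n$ and $b_n$ be the $n$-th columns of $A^T$ and $B^H$, and put $X_0=[c_1h_1\ \cdots\ c_Mh_M]$. Then $y=\mathcal L(X_0)+\nu$, where

$$
\mathcal L(X)_n=b_n^HXa_n=\langle X,b_na_n^H\rangle,\qquad \mathcal L^*(p)=\sum_{n=1}^Np_nb_na_n^H.
$$

The recovery program is

$$
\operatorname*{minimize}_{X\in\mathbb C^{K\times M}}\ \|X\|_{2,1}\quad\text{subject to}\quad\|y-\mathcal L(X)\|_2\le\eta. \tag{I.1}
$$

We use the coherence $\mu_{\max}=\sqrt N\max_{n,k}|B_{nk}|\ge1$ and the ratio

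$$
\rho=\frac{\mu_{\max}^2KJ}{N},\qquad\text{so that}\qquad |B_{nk}|^2\le\frac{\rho}{KJ},\qquad \|b_n\|_2^2\le\frac\rho J. \tag{I.2}
$$

### D. Main Contributions

First, we give a new construction of the Fourier certificate. It needs no partition of the measurements, no isometry estimate for individual batches, and no variance computation.

Second, we deduce the noiseless and noisy theorems from the same event. This removes the bound on $\|\mathcal L\|$, the estimate of the correlations between support and off-support blocks, and the Orlicz-norm matrix Bernstein inequality, all of which are used in [1].

Apart from textbook facts, the only result we import is the general matrix Laplace transform bound (III.4). It is used only for covariance estimates, and no lemma of [1] or [3] is assumed.

### E. Related Work

The analysis in [1] builds on the self-calibration paper of Ling and Strohmer [3] and the blind deconvolution paper of Ahmed, Recht, and Romberg [4]. It takes its isometry, operator norm, partition, and batch estimates from them. Flinth [5] had already proved exact and robust $\ell_{2,1}$ recovery for Gaussian dictionaries, with two logarithmic factors. For Gaussian dictionaries we keep the least squares certificate used in [1], [3], [5]. It goes back to Fuchs [6], and its analysis by conditioning is standard [7]. Our deterministic step is a version of inexact duality [2], [8], [9, Theorem 4.33]. Column norms replace cross-correlations in it, as they do in [10, Lemma 8.1].

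The closest predecessor of our Fourier construction is the golfing scheme of Gross [2], from which we take the idea of correcting a residual with fresh measurements. For identically distributed measurements and scalar sparsity, Candès and Plan [8] reach a single logarithm by using batches of unequal sizes and discarding those that fail. Here one step-size rule achieves this, although the matrices $b_na_n^H$ are not identically distributed.

Our update is a damped form of the randomized Kaczmarz method analyzed by Strohmer and Vershynin [11]. Kaczmarz iterations are known as solvers for sparse problems [12], and descent arguments have recently been used to prove uniform estimates for bounded orthonormal systems [13]. We are not aware of an earlier recovery proof that builds its certificate as we do. The scalar martingale inequality we use is of a known type [14], [15], and we include its proof.

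Section II states the theorems and compares them with those of [1]. Sections III and IV prove them, and Section V concludes.

## II. Main Results

As in [1], we consider two dictionaries. A *random Gaussian* dictionary has independent real standard normal entries. A *random Fourier* dictionary has rows drawn independently and uniformly from the $M\times M$ DFT matrix $F$, where $F^HF=MI_M$. In both cases the rows are independent and $\mathbb E\,a_na_n^H=I_M$. The matrices $B$ and $X_0$ are fixed.

**Theorem II.1 (Noiseless case).** *Let $X_0\in\mathbb C^{K\times M}$ have at most $J$ nonzero columns, let $B^HB=I_K$, and let $A$ be a random Gaussian or random Fourier dictionary. Suppose that $\alpha>1$ and*

$$
N\ge 4096(\alpha+1)\,\mu_{\max}^2KJ\,\big(\log(M-J)+\log N\big). \tag{II.1}
$$

*Then, with probability at least $1-74N^{-\alpha+1}$, the matrix $X_0$ is the unique solution of (I.1) with $\eta=0$.*

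The solution determines $c_j=\|X_0e_j\|_2$. For each active atom it also determines $h_j=X_0e_j/c_j$, and hence $D_j$.

**Theorem II.2 (Noisy case).** *Under the hypotheses of Theorem II.1, the following holds with probability at least $1-74N^{-\alpha+1}$. For all $\eta\ge0$ and all $\nu$ with $\|\nu\|_2\le\eta$, every solution $\hat X$ of (I.1) satisfies*

$$
\|\hat X-X_0\|_F\le\big(C_1+C_2\sqrt J\big)\eta.
$$

*Here $C_1=6$, with $C_2=23$ in the Gaussian case and $C_2=128$ in the Fourier case.*

These statements contain Theorems II.1 and II.2 of [1]. To see this, put $\ell=\log(M-J)+\log N$ and $\gamma=\sqrt{2M\log(2KM)+2M+1}$. The theorems of [1] assume $N\ge C_\alpha\mu_{\max}^2KJ\Lambda$ and give the following errors with probability $1-O(N^{-\alpha+1})$.

| Case | $\Lambda$ | Error |
|---|---|---|
| Gaussian, noiseless | $\ell\log^2N$ | $0$ |
| Fourier, noiseless | $(\ell+\log(K+1))\log(4\sqrt{2J}\gamma)$ | $0$ |
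| Gaussian, noisy | $(\ell+\log(MK))\,(C\log(C\mu_{\max}\sqrt{KJ})+1)\log^2N$ | $(C_1+C_2\sqrt J)\eta$ |
| Fourier, noisy | $(\ell+\log(MK))\log(4\sqrt{2J}\gamma)$ | $(C_1+C_2\sqrt{PJ})\eta$ |

Here $P\ge\log_2(4\sqrt{2J}\gamma)>1$, and the constants are unspecified in the statements of [1]. Since $N\ge2$, every row has $\Lambda\ge\ell/3$ for any $C\ge1$. Thus each hypothesis implies (II.1) with $C_\alpha=3\cdot4096(\alpha+1)$. We have not optimized the numerical constants.

## III. Proof of Theorem II.1

Fix a set $T$ of exactly $J$ column indices that contains the support of $X_0$. Put $S=\operatorname{sign}(X_0)$, so that $S=S_T$ and $\|S\|_F\le\sqrt J$.

### A. Sufficient Conditions for Recovery

We need two conditions. The first is a local isometry:

$$
\tfrac12\|X\|_F^2\le\|\mathcal L(X)\|_2^2\le\tfrac32\|X\|_F^2\quad\text{if $X$ is supported on $T$ or on one column.} \tag{III.1}
$$

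The second is the existence of a *certificate*, that is, a matrix $Y=\mathcal L^*(p)$ with

$$
\|Y_T-S\|_F\le\tfrac18, \tag{III.2}
$$

$$
\sqrt K\operatorname{Re}(\omega Y_{kj})\le\tfrac14\quad\text{for all }k\le K,\ j\notin T,\ \omega\in\{\pm1,\pm i\}. \tag{III.3}
$$

Condition (III.3) consists of at most $4KM$ scalar inequalities. It implies $\|Y_{T^c}\|_{2,\infty}\le\sqrt2/4<3/8$.

**Proposition 1.** *Assume (III.1)–(III.3). If $\|X_0+H\|_{2,1}\le\|X_0\|_{2,1}$, then*

$$
\|H\|_F\le\big(3+8\|p\|_2\big)\|\mathcal L(H)\|_2.
$$

*Proof.* Let $\varepsilon=\|\mathcal L(H)\|_2$ and $\sigma=\|H_{T^c}\|_{2,1}$. Applying (III.1) to $H_T$ and to each remaining column gives

$$
\|H_T\|_F\le\sqrt2\,\|\mathcal L(H_T)\|_2\le\sqrt2\big(\varepsilon+\sqrt{3/2}\,\sigma\big)\le\tfrac32\varepsilon+2\sigma.
$$

By the Cauchy–Schwarz inequality in each column of $T$,

$$
\|X_0+H\|_{2,1}\ge\|X_0\|_{2,1}+\operatorname{Re}\langle H,S\rangle+\sigma.
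$$

Consequently,

$$
\begin{aligned}
\sigma\le|\langle H,S\rangle|&\le|\langle\mathcal L(H),p\rangle|+|\langle H,Y-S\rangle|\\
&\le\|p\|_2\,\varepsilon+\tfrac18\|H_T\|_F+\tfrac38\sigma
\le\big(\|p\|_2+\tfrac3{16}\big)\varepsilon+\tfrac58\sigma.
\end{aligned}
$$

Hence $3\sigma\le(8\|p\|_2+\frac32)\varepsilon$. The claim follows from $\|H\|_F\le\|H_T\|_F+\sigma\le\frac32\varepsilon+3\sigma$. ∎

### B. Bounding the Isometry Constants

We use the matrix Laplace transform bound [16, Proposition 3.1 and Lemma 3.4]. For finitely many independent random Hermitian matrices $Z_n$ with finite $\mathbb Ee^{Z_n}$, and for any real $s$, it states that

$$
\Pr\Big(\lambda_{\max}\Big(\sum_nZ_n\Big)\ge s\Big)\le e^{-s}\operatorname{Tr}\exp\Big(\sum_n\log\mathbb Ee^{Z_n}\Big). \tag{III.4}
$$

The following Chernoff-type consequence covers both dictionaries.

**Lemma III.1.** *Let $z_n\in\mathbb C^d$ be finitely many independent random vectors such that*

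$$
\sum_n\mathbb E\,z_nz_n^H=I,\qquad\sum_n\mathbb E\big[e^{\|z_n\|_2^2/(4\rho)}z_nz_n^H\big]\preceq3I.
$$

*Then $\|\sum_nz_nz_n^H-I\|\le\frac12$ except with probability at most $2de^{-1/(64\rho)}$. The second hypothesis follows from the first if $\|z_n\|_2^2\le4\rho$ for all $n$.*

*Proof.* Let $\theta=\pm\frac14$. Comparing power series gives $e^{\theta x}\le1+\theta x+\frac{\theta^2}2x(e^x-1)$ for $x\ge0$. Apply this to $V_n=z_nz_n^H/(4\rho)$, for which $V_ne^{V_n}=e^{\|z_n\|_2^2/(4\rho)}V_n$. We obtain

$$
\sum_n\log\mathbb Ee^{\theta V_n}\preceq\sum_n\big(\mathbb Ee^{\theta V_n}-I\big)\preceq\frac{\theta+\theta^2}{4\rho}I.
$$

Now use (III.4) with $Z_n=\theta V_n$ and $s=(\theta+\frac18)/(4\rho)$. The two signs of $\theta$ bound the two tails, each by $de^{-1/(64\rho)}$. The last assertion holds because $e<3$. ∎

**Lemma III.2 (Isometry).** *For either dictionary, (III.1) fails with probability at most $4KMe^{-1/(64\rho)}$.*

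*Proof.* Let $U$ be $T$ or a singleton, and let $a_{n,U}\in\mathbb C^{|U|}$ be the restriction of $a_n$ to $U$. Then $\mathcal L(X_U)=\Phi_U\operatorname{vec}(\tilde X_U)$, where $\Phi_U$ has rows $z_n^H$ and $z_n=\bar a_{n,U}\otimes b_n$. We have

$$
\sum_n\mathbb E\,z_nz_n^H=I\otimes B^HB=I,\qquad\|z_n\|_2^2\le\frac{\rho}{|U|}\sum_{j\in U}|A_{nj}|^2.
$$

In the Fourier case $\|z_n\|_2^2\le\rho$, so Lemma III.1 applies. In the Gaussian case, convexity gives

$$
e^{\|z_n\|_2^2/(4\rho)}\le\frac1{|U|}\sum_{j\in U}e^{A_{nj}^2/4}.
$$

Each matrix $\mathbb E[e^{A_{nj}^2/4}a_{n,U}a_{n,U}^T]$ is diagonal. Its diagonal entries are $\mathbb Ee^{g^2/4}=\sqrt2$ or $\mathbb E[g^2e^{g^2/4}]=2\sqrt2<3$, where $g$ is standard normal. So Lemma III.1 applies again. The union bound over $T$ and the $M$ singletons has prefactor $2KJ+2KM\le4KM$. ∎

### C. Constructing the Dual Certificate for the Gaussian Case

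**Theorem III.1.** *Let $A$ be Gaussian. Outside an event of probability at most $4KMe^{-1/(64\rho)}$, condition (III.1) implies that a certificate with $\|p\|_2\le\sqrt{2J}$ exists.*

*Proof.* Condition on the columns of $A$ in $T$. We may assume $\Phi_T^H\Phi_T\succeq\frac12I$, since otherwise (III.1) fails. Set

$$
p=\Phi_T(\Phi_T^H\Phi_T)^{-1}\operatorname{vec}(\tilde S_T),\qquad Y=\mathcal L^*(p).
$$

Then $Y_T=S$ and $\|p\|_2^2\le2J$. For $j\notin T$ we have $Y_{kj}=\sum_np_n\bar B_{nk}A_{nj}$, and these $A_{nj}$ are still independent standard normal variables. By (I.2), $\sqrt K\operatorname{Re}(\omega Y_{kj})$ is a centered Gaussian with variance at most $2\rho$. It exceeds $\frac14$ with probability at most $e^{-1/(64\rho)}$. A union bound gives (III.3). ∎

### D. Constructing the Dual Certificate for the Fourier Case

The columns of a Fourier dictionary are dependent, so we reveal its rows one at a time. The following inequality will serve both on and off the support. We write $\mathbb E_t$ for expectation conditional on $\mathcal F_t$.

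**Lemma III.3.** *Let $x_1,\dots,x_m\in[-\frac12,\frac12]$ be adapted to a filtration $(\mathcal F_t)$. For every real $s$,*

$$
\Pr\Big(\sum_{t=1}^m\big(x_t-x_t^2-\mathbb E_{t-1}x_t\big)\ge s\Big)\le e^{-s}.
$$

*Proof.* The function $\log(1+x)-x+x^2$ has derivative $x(1+2x)/(1+x)$, so its minimum on $[-\frac12,\frac12]$ is $0$. Therefore

$$
\mathbb E_{t-1}e^{x_t-x_t^2}\le1+\mathbb E_{t-1}x_t\le e^{\mathbb E_{t-1}x_t}.
$$

The exponential of the sum thus has expectation at most $1$, and Markov's inequality applies. ∎

**Theorem III.2.** *Let $A$ be random Fourier and let $N\ge8$. Except with probability at most $70KMe^{-1/(4096\rho)}$, a certificate with $\|p\|_2\le8\sqrt J$ exists.*

*Proof.* Put $m=\lfloor N/3\rfloor\ge N/4$ and $\tau=64\sqrt J$. Draw $n_1,\dots,n_m$ uniformly from $\{1,\dots,N\}$, independently of each other and of $A$. Whether a certificate exists depends only on $A$, so we may use this auxiliary randomness to find one.

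Let $G_t=b_{n_t}a_{n_t}^H$ if $n_t$ has not been drawn before, and let $G_t=0$ otherwise. By (I.2), $\|(G_t)_T\|_F^2\le\rho$. Starting from $W_0=S$ and writing $w_t=\|W_t\|_F$, iterate

$$
q_t=\frac{\langle W_{t-1},G_t\rangle}{\rho+w_{t-1}/\tau},\qquad W_t=W_{t-1}-q_t(G_t)_T. \tag{III.5}
$$

Our candidate is

$$
Y=\sum_{t=1}^mq_tG_t=\mathcal L^*(p),\qquad p=\sum_{t=1}^mq_te_{n_t}.
$$

Every $W_t$ is supported on $T$, and $W_m=S-Y_T$.

The analysis rests on two facts. First, expanding the square in (III.5) gives

$$
w_t^2\le w_{t-1}^2-2(\rho+w_{t-1}/\tau)|q_t|^2+\rho|q_t|^2.
$$

Thus, on every sample path, $w_t$ is nonincreasing and

$$
(\rho+2w_{t-1}/\tau)\,|q_t|^2\le w_{t-1}^2-w_t^2\le2w_{t-1}(w_{t-1}-w_t). \tag{III.6}
$$

Second, let $\mathcal F_t$ be generated by the pairs $(n_s,a_{n_s})$ with $s\le t$. Given $\mathcal F_{t-1}$, a row that has not been drawn keeps its original distribution. Since $\langle W,ba^H\rangle ba^H=bb^HWaa^H$ and $\mathbb E\,a_na_n^H=I$,

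$$
\mathbb E_{t-1}\big[\langle W_{t-1},G_t\rangle G_t\big]=\frac1NR_{t-1}W_{t-1},\qquad R_t=\sum_{n\notin\{n_1,\dots,n_t\}}b_nb_n^H. \tag{III.7}
$$

*Step 1: the norm of $p$.* Inequality (III.6) gives $|q_t|^2\le\tau(w_{t-1}-w_t)$. This also holds when $w_{t-1}=0$, since then $q_t=0$. Repeated indices have $q_t=0$, so

$$
\|p\|_2^2=\sum_t|q_t|^2\le\tau w_0\le64J. \tag{III.8}
$$

*Step 2: off the support.* Fix $k$, $j\notin T$, and $\omega$, and put $\xi_t=\sqrt K\operatorname{Re}(\omega q_t(G_t)_{kj})$. The denominator in (III.5) is $\mathcal F_{t-1}$-measurable, and the $j$-th column of $R_{t-1}W_{t-1}$ is zero. Hence (III.7) gives $\mathbb E_{t-1}\xi_t=0$.

We have $|\xi_t|\le|q_t|\sqrt{\rho/J}$ by (I.2), and $|q_t|\le\tau\sqrt\rho$ by (III.5) and the Cauchy–Schwarz inequality. Together with (III.8), these yield

$$
|\xi_t|\le64\rho,\qquad\sum_t\xi_t^2\le64\rho.
$$

Take $x_t=\xi_t/(512\rho)$. If $\sqrt K\operatorname{Re}(\omega Y_{kj})=\sum_t\xi_t$ exceeds $\frac14$, then

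$$
\sum_t(x_t-x_t^2)\ge\frac1{2048\rho}-\frac1{4096\rho}=\frac1{4096\rho}.
$$

By Lemma III.3 and a union bound, (III.3) fails with probability at most $4KMe^{-1/(4096\rho)}$.

*Step 3: on the support.* The independent vectors $\sqrt{N/m}\,b_{n_t}$ have second-moment matrices summing to $I$ and squared norms at most $4\rho$. By Lemma III.1, the event

$$
\mathcal E=\Big\{\sum_tb_{n_t}b_{n_t}^H\preceq\frac{3m}{2N}I\Big\}
$$

fails with probability at most $2Ke^{-1/(64\rho)}$. Since $m\le N/3$, on $\mathcal E$ we have $R_t\succeq\frac12I$ for all $t$.

Put $u_t=|\langle W_{t-1},G_t\rangle|^2/w_{t-1}^2\in[0,\rho]$, with $u_t=0$ if $w_{t-1}=0$. Consider an outcome in $\mathcal E$ with $w_m>\frac18$. Pairing (III.7) with $W_{t-1}$ shows that

$$
\sum_t\mathbb E_{t-1}u_t\ge\frac m{2N}\ge\frac18.
$$

On the other hand, (III.5), (III.6), and $1-x\le\log(1/x)$ give

$$
\begin{aligned}
u_t=\frac{(\rho+w_{t-1}/\tau)^2|q_t|^2}{w_{t-1}^2}
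&\le2\Big(\frac\rho{w_{t-1}}+\frac1\tau\Big)(w_{t-1}-w_t)\\
&\le2\rho\log\frac{w_{t-1}}{w_t}+\frac2\tau(w_{t-1}-w_t).
\end{aligned}
$$

This telescopes to $\sum_tu_t\le\rho\log(64J)+\frac1{32}$.

Now take $x_t=-u_t/(2\rho)$. These variables lie in $[-\frac12,0]$ for all outcomes, and $x_t-x_t^2\ge-u_t/\rho$. On $\mathcal E\cap\{w_m>\frac18\}$ we therefore have

$$
\sum_t\big(x_t-x_t^2-\mathbb E_{t-1}x_t\big)\ge\frac1{2\rho}\sum_t\mathbb E_{t-1}u_t-\frac1\rho\sum_tu_t\ge\frac1{32\rho}-\log(64J).
$$

By Lemma III.3, this intersection has probability at most $64Je^{-1/(32\rho)}$. So (III.2) fails with probability at most $2Ke^{-1/(64\rho)}+64Je^{-1/(32\rho)}$.

Adding the bound from Step 2 and using $4KM+2K+64J\le70KM$ completes the proof. ∎

### E. Proof of Theorem II.1 for Both Dictionaries

Condition (II.1) implies $N\ge8$ and $J<N$. Hence $M\le(M-J)(J+1)\le(M-J)N$, and so $KM\le(M-J)N^2$. Combine Lemma III.2 with Theorem III.1 or Theorem III.2. Conditions (III.1)–(III.3) and the stated bound on $\|p\|_2$ then hold, except with probability at most

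$$
74KMe^{-1/(4096\rho)}\le74(M-J)N^2\big((M-J)N\big)^{-\alpha-1}\le74N^{-\alpha+1}.
$$

Since $X_0$ is feasible, (I.1) has a solution, and every solution $\hat X$ satisfies $\|\hat X\|_{2,1}\le\|X_0\|_{2,1}$. When $\eta=0$, we also have $\mathcal L(\hat X-X_0)=0$. Proposition 1 gives $\hat X=X_0$. ∎

## IV. Proof of Theorem II.2

We work on the event of Section III-E, which does not depend on $\nu$ or $\eta$. Both $X_0$ and $\hat X$ are feasible, so $\|\mathcal L(\hat X-X_0)\|_2\le2\eta$. Optimality gives $\|\hat X\|_{2,1}\le\|X_0\|_{2,1}$. By Proposition 1,

$$
\|\hat X-X_0\|_F\le\big(6+16\|p\|_2\big)\eta.
$$

It remains to insert $\|p\|_2\le\sqrt{2J}$ in the Gaussian case and $\|p\|_2\le8\sqrt J$ in the Fourier case. ∎

## V. Conclusion

Both recovery theorems of [1] follow from a local isometry and a certificate with $\|p\|_2=O(\sqrt J)$. For the Fourier dictionary, one damped Kaczmarz pass supplies the certificate. The single inequality (III.6) controls its norm, its fluctuations off the support, and its convergence on the support. The argument uses only that the rows of $A$ are independent, with $\mathbb E\,a_na_n^H=I$ and $|A_{nj}|\le1$. It therefore applies unchanged to random Hadamard and Rademacher dictionaries.
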